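\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bigoh}[1]{\ensuremath{\mathcal{O}(#1)}}
\newcommand{\prob}[1]{\mathbf{Pr}[#1]}
\newcommand{\maxthru}{\textsc{MaxThroughput}}
\newcommand{\kofn}{$k$-of-$n$}
\newcommand{\cmt}{\textsf{CMT}$(k)$ problem}

\title{Max-Throughput for Conservative $k$-of-$n$ Testing by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hellerstein, \"Ozkan and Sellie showed that a maximum-throughput routing for conservative \kofn{} testing with independent tests can be found combinatorially in $\bigoh{n(\log n+k)}$ arithmetic steps, plus the time to write the output. We give a short, self-contained proof of their theorem, for all three of their output representations. The main observation is that every load arising in the algorithm is a weighted average of the loads of one fixed permutation. This removes the flow types, the convolutions and the amortized analysis of the original proof. We also show how to find an optimal routing with at most $n$ permutations in $\bigoh{n^2k}$ steps.
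\end{abstract}

\section{Introduction}

In {\em conservative} \kofn{} testing, an item undergoes binary tests one after another, until it has failed $k$ of them or has taken all $n$. The outcomes are independent, and the probability of failing each test is known. A factory might test this way if it scraps products with $k$ defects and repairs the rest. The case $k=1$ is the evaluation of a conjunctive database query.

In the \maxthru\ problem, each test has its own processor, which can handle a limited number of items per unit time. Different items may visit the processors in different orders, and we want to test as many items per unit time as possible. Kodialam~\cite{Kod} solved the case $k=1$ in time $\bigoh{n^3\log n}$, and Condon et al.~\cite{CDHW} reduced this to $\bigoh{n^2}$. Hellerstein, \"Ozkan and Sellie~\cite{HOS} extended the {\em Equalizing Algorithm} of Condon et al.~to every $k$. Their main theorem~\cite[Theorem~4]{HOS} gives a running time of $\bigoh{n(\log n+k)+o}$, where $o$ is the cost of producing the output. Here and below, arithmetic operations and comparisons have unit cost.

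The Equalizing Algorithm repeatedly merges groups of processors into larger groups, called megaprocessors, and it must find the load on each new group. This is the laborious part of~\cite{HOS}. The flow is divided into $k$ types, according to the number of tests already failed. Each megaprocessor stores the distribution of its own number of failures, and each merge convolves two such distributions. A charging argument then bounds the total cost of the convolutions.

\paragraph{Our Results.}
We prove the same theorem (Theorem~\ref{thm:main}) without any of these steps. Sort the processors by decreasing rate limit. Let $q_i$ be the probability of failing test $i$, and let $a_i$ be the probability of reaching test $i$ in the sorted order. We show that the load on each member of a megaprocessor $B$, per unit of flow, is
\[
\sum_{i\in B}q_ia_i\Big/\sum_{i\in B}q_i .
\]
So once the $a_i$ are known, the algorithm has no further use for $k$, and any load can be read from prefix sums in constant time.

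The formula comes from counting observed failures. The same count bounds the throughput, and so replaces the two optimality lemmas of~\cite{HOS}. It also makes the residual capacity of a megaprocessor a fixed affine function of the total flow, independent of earlier merges. The algorithm is then just a matter of merging adjacent lines when they cross. The merging scheme remains that of~\cite{CDHW,HOS}; what we simplify is its computation and its analysis.

In Section~\ref{sec:sparse}, which is not needed for Theorem~\ref{thm:main}, we use the count once more to obtain an optimal routing with at most $n$ permutations in time $\bigoh{n^2k}$. We do not treat {\em standard} \kofn{} testing, for which~\cite{HOS} gives a separate algorithm based on the ellipsoid method.

\subparagraph{Output Representation}
We use the three representations of~\cite{HOS}. The {\em megaprocessor representation} is a list of ordered partitions of the processors, each with an amount of flow. Inside each part, the flow is divided among cyclic shifts as in Section~\ref{sec:equal}. The {\em compressed representation} encodes this list by the initial order, the successive merges, and the amounts of flow. The {\em permutation representation} lists $\bigoh{n^2}$ permutations of the processors explicitly, each with its flow.

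\section{Related Work}

The closest work is~\cite{HOS}, and we keep several of its ingredients. The weighted cyclic shifts are due to Condon et al.~\cite{CDHW}. That they equalize loads for every $k$ is~\cite[Lemma~3]{HOS}, and the backward scan in its proof underlies the reversal in our Lemma~\ref{lem:avg}. Failures are counted in~\cite[Lemma~1]{HOS} over the whole system; we count them over an interval of processors. The use of a priority queue also comes from~\cite{HOS}.

Our Lemma~\ref{lem:count} is a conservation law of the kind used in queueing theory~\cite{SY}. For $k=1$ it reflects the polymatroid structure used by Kodialam~\cite{Kod}. Hellerstein and Lidbetter~\cite{HL} study a game over a general polymatroid. They express its value as an extremal ratio, and they extend results of~\cite{CDHW} under monotonicity assumptions. Our formula~\eqref{eq:opt} is a ratio of this kind, and we claim no novelty for it. Their application to testing is the case $k=1$, and their running times count an evaluation of the submodular function as one step.

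Replacing adjacent blocks by their weighted average is familiar from isotonic regression~\cite{BBBB}. Merging adjacent lines as they meet also drives Hoefling's path algorithm for the fused lasso~\cite{Hoe}. Section~\ref{sec:sparse} follows the standard method of decomposing a point of a polytope by moving to smaller and smaller faces~\cite{GLS}. Fast decompositions are known for permutahedra and scheduling polytopes~\cite{YHKTT,HMU,KRL}, and reversed blocks appear in~\cite{YHKTT}. For $k=1$, optimal routings with at most $n$ permutations were obtained in~\cite{CDHW,DH}. None of the results cited in this section is assumed in our proofs.

\section{Problem Definitions}

An instance consists of integers $1\le k\le n$, probabilities $p_1,\ldots,p_n\in(0,1)$, and rate limits $r_1,\ldots,r_n>0$. Let $q_i=1-p_i$. An item is a random $x\in\{0,1\}^n$ with independent coordinates. It {\em fails} test $i$ if $x_i=0$, which has probability $q_i$.

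A {\em conservative strategy} is a decision tree that decides whether $x$ has at least $k$ failures, and that performs all $n$ tests whenever the answer is no. To answer yes it must have observed $k$ failures, since the untested coordinates could all be 1. Let $\mathcal T_c$ be the set of conservative strategies, and let $g(T,i)$ be the probability that $T$ performs test $i$.

We identify a permutation $\pi$ with the conservative strategy that follows $\pi$ and stops at the $k$th failure, if there is one. Thus
\begin{equation}\label{eq:perm}
g(\pi,i)=\prob{\text{fewer than $k$ of the tests preceding $i$ in $\pi$ are failed}}.
\end{equation}
The \maxthru\ problem for conservative testing, or {\em \cmt}, is the following linear program.

\vspace{8pt}\hrule\vspace{6pt}
\noindent{\bf \maxthru\ LP:} Choose flows $z_T\ge0$, for $T\in\mathcal T_c$, to maximize $F=\sum_T z_T$ subject to
\[
\sum_{T\in\mathcal T_c} g(T,i)\,z_T\le r_i\qquad(i=1,\ldots,n).
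\]
\hrule\vspace{8pt}

A feasible solution is a {\em routing}, and $F$ is its {\em throughput}. The left side of the $i$th constraint is the {\em load} on processor $i$, and $r_i$ minus the load is its {\em residual capacity}.

\section{The Algorithm for the \cmt}

Number the processors so that $r_1\ge\cdots\ge r_n$. (This reverses the numbering of~\cite{HOS}.) Let $Z_j$ be the number of failures among $x_1,\ldots,x_j$, with $Z_0=0$. The identity permutation performs test $i$ with probability
\[
a_i=\prob{Z_{i-1}<k}>0 .
\]
A {\em block}, or megaprocessor, is a nonempty interval $B\subseteq\{1,\ldots,n\}$. It is a {\em suffix} if it contains $n$. Put
\[
q(B)=\sum_{i\in B}q_i,\qquad
\bar a(B)=\frac{1}{q(B)}\sum_{i\in B}q_ia_i,\qquad
\bar r(B)=\frac{1}{q(B)}\sum_{i\in B}q_ir_i .
\]

\begin{lem}[Counting Lemma]\label{lem:count}
Let $B=\{u+1,\ldots,v\}$ be a block.
\begin{enumerate}
\item[(a)] If a permutation $\pi$ begins with $1,\ldots,u$ in any order, followed by $B$ in any order, then $\sum_{i\in B}q_i\,g(\pi,i)=q(B)\,\bar a(B)$.
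\item[(b)] If $B$ is a suffix, then $\sum_{i\in B}q_i\,g(T,i)\ge q(B)\,\bar a(B)$ for every $T\in\mathcal T_c$.
\end{enumerate}
\end{lem}

\begin{proof}
Whether a strategy $T$ performs test $i$ is independent of $x_i$. Hence $\sum_{i\in B}q_i\,g(T,i)$ is the expected number of failures that $T$ observes in $B$. Every permutation in (a) observes exactly
\[
Y=\min(k,Z_v)-\min(k,Z_u)
\]
failures in $B$. The identity is one of these permutations, so $\mathbf E[Y]=q(B)\,\bar a(B)$, and (a) follows.

For (b), we check that $T$ observes at least $Y$ failures in $B$ when $v=n$. If $Z_u\ge k$, then $Y=0$. Otherwise $Y=\min(k,Z_n)-Z_u$, and $T$ observes at least $\min(k,Z_n)$ failures, at most $Z_u$ of them outside $B$.
\end{proof}

Take any routing and any suffix $S$, and average the rate constraints over $i\in S$ with weights $q_i/q(S)$. By part (b), this gives $F\,\bar a(S)\le\bar r(S)$. So no routing has throughput greater than
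\begin{equation}\label{eq:opt}
F^*=\min_{S\text{ a suffix}}\ \frac{\bar r(S)}{\bar a(S)} .
\end{equation}
It remains to construct a routing with throughput $F^*$.

\subsection{Equal Loads Within a Block}\label{sec:equal}

Let $\mathcal P$ be a partition of $\{1,\ldots,n\}$ into blocks. Flow sent {\em along $\mathcal P$} visits the blocks from left to right, and passes through each block in a cyclic shift of its increasing order. In block $B$, a fraction $q_j/q(B)$ of the flow is assigned the shift that ends with $j$. The shifts are assigned before testing begins, and those of different blocks may be combined in any way.

\begin{lem}[Averaging Lemma]\label{lem:avg}
One unit of flow sent along $\mathcal P$ puts load $\bar a(B)$ on every processor of each block $B\in\mathcal P$.
\end{lem}

\begin{proof}
Fix $i\in B$. By~\eqref{eq:perm}, the orders inside the other blocks do not affect the load on $i$, so we may take them to be increasing. Arrange $B$ clockwise on a circle, in increasing order. Let $\pi_j$ be the permutation that goes through $B$ clockwise, ending with $j$. Let $\sigma_i$ be the one that goes through $B$ counterclockwise, ending with $i$.

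The members of $B$ that precede $i$ in $\pi_j$ are those strictly inside the clockwise arc from $j$ to $i$ (all of $B\setminus\{i\}$ if $j=i$). These are exactly the members of $B$ that precede $j$ in $\sigma_i$. So $g(\pi_j,i)=g(\sigma_i,j)$ by~\eqref{eq:perm}. Applying Lemma~\ref{lem:count}(a) to $\sigma_i$, the load on $i$ is
\[
\sum_{j\in B}\frac{q_j}{q(B)}\,g(\pi_j,i)=\sum_{j\in B}\frac{q_j}{q(B)}\,g(\sigma_i,j)=\bar a(B).\qedhere
\]
\end{proof}

\subsection{The Equalizing Algorithm in Terms of Averages}

\begin{thm}[{\cite[Theorem~4]{HOS}}]\label{thm:main}
The \cmt{} can be solved by a combinatorial algorithm in time $\bigoh{n(\log n+k)+o}$. Here $o=\bigoh{n}$ for the compressed representation, $o=\bigoh{n^2}$ for the megaprocessor representation, and $o=\bigoh{n^3}$ for the permutation representation.
\end{thm}

We prove the theorem in the rest of this section.

\paragraph{Algorithm Outline}
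Associate with each block $B$ the line
\[
L_B(t)=\bar r(B)-t\,\bar a(B).
\]
Its value will be the residual capacity of each processor in $B$ when $t$ units have been sent in total. For adjacent blocks $A,B$, with $A$ on the left, define the crossing time
\[
\tau(A,B)=\frac{\bar r(A)-\bar r(B)}{\bar a(A)-\bar a(B)}\quad\text{if }\bar a(A)>\bar a(B),
\qquad \tau(A,B)=\infty\quad\text{otherwise}.
\]
Algorithm~\ref{alg:main} sends $F^*$ units of flow, merging adjacent blocks at their crossing times.

\begin{algorithm}[ht]
\caption{Equalizing by averages}\label{alg:main}
\begin{algorithmic}
\STATE $\mathcal P\leftarrow(\{1\},\ldots,\{n\})$; \ $t\leftarrow0$
\WHILE{$t<F^*$}
\STATE $t'\leftarrow$ the minimum of $F^*$ and the values $\tau(A,B)$ of all adjacent blocks $A,B$ of $\mathcal P$
\STATE send $t'-t$ units of flow along $\mathcal P$
\IF{$t'<F^*$}
\STATE merge one adjacent pair $A,B$ with $\tau(A,B)=t'$
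\ENDIF
\STATE $t\leftarrow t'$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness}
We claim that between iterations:
\begin{enumerate}
\item[(i)] every processor in a block $B\in\mathcal P$ has residual capacity $L_B(t)$;
\item[(ii)] $L_A(t)\ge L_B(t)$ whenever $A$ is the left neighbor of $B$ in $\mathcal P$.
\end{enumerate}
Both hold at the start, since the $r_i$ are sorted. Suppose they hold at $t$. For adjacent $A,B$, the function $L_A-L_B$ is nonnegative at $t$. Either it never decreases and $\tau(A,B)=\infty$, or it reaches zero at $\tau(A,B)\ge t$. So $t'\ge t$, and (ii) holds at $t'$. By Lemma~\ref{lem:avg}, the new flow lowers each residual capacity in $B$ by $(t'-t)\,\bar a(B)$, so (i) holds at $t'$. If $A$ and $B$ are now merged, then $L_A(t')=L_B(t')$. The line $L_{A\cup B}$ is a weighted average of $L_A$ and $L_B$, so it has the same value at $t'$, and the merge preserves (i) and (ii).

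Every iteration but the last makes a merge, so there are at most $n$ iterations. (Some may send no flow.) At the end, $t=F^*$. By (i) and (ii), the smallest residual capacity is $L_S(F^*)$, where $S$ is the last block. Since $S$ is a suffix, \eqref{eq:opt} gives $L_S(F^*)\ge0$. Thus the flow is feasible and has throughput $F^*$, so it is optimal.

\paragraph{Example}
Consider the instance from~\cite{HOS} with $k=2$, $p=(\frac12,\frac12,\frac12,\frac34)$ and $r=(12,12,10,10)$. Here $a=(1,1,\frac34,\frac12)$, and the suffix ratios are $13$, $\frac{27}{2}$, $15$ and $20$, so $F^*=13$. Blocks $\{3\}$ and $\{4\}$ merge at $t=0$, giving the line $10-\frac23t$. Blocks $\{1\}$ and $\{2\}$ both have the line $12-t$, so two more merges occur at $t=6$. The other 7 units are sent through the single remaining block.

\paragraph{Achieving the running time.}
Sorting takes time $\bigoh{n\log n}$. The recurrence
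\begin{equation}\label{eq:dp}
\prob{Z_i=j}=p_i\,\prob{Z_{i-1}=j}+q_i\,\prob{Z_{i-1}=j-1}\qquad(0\le j<k)
\end{equation}
yields all the $a_i$ in time $\bigoh{nk}$. From the prefix sums of $q_i$, $q_ia_i$ and $q_ir_i$ we get any $\bar a(B)$, $\bar r(B)$ or $\tau(A,B)$ in constant time, and $F^*$ in time $\bigoh{n}$.

Store the blocks by their endpoints in a doubly linked list, and store the adjacent pairs in a priority queue with keys $\tau(A,B)$. A key depends only on its two blocks. So a merge deletes at most three entries, inserts at most two, and changes no others. The loop therefore takes time $\bigoh{n\log n}$.

\subparagraph{Writing the output.}
Recording the sorted order, and the flow and merge of each iteration, gives the compressed representation in time $\bigoh{n}$. Writing out $\mathcal P$ in each iteration with positive flow gives the megaprocessor representation in time $\bigoh{n^2}$.

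For the permutation representation, consider one such iteration. For each block $B$, cut $[0,1)$ into intervals of lengths $q_j/q(B)$, one for each $j\in B$. A point of $[0,1)$ then selects a shift in every block, and hence a permutation. There are at most $n-1$ cut points in total, so they divide $[0,1)$ into at most $n$ pieces, each selecting a single permutation. Divide the flow among these permutations in proportion to the lengths of the pieces. Every shift of every block then has its required share. Sorting the cut points and writing the permutations takes time $\bigoh{n^2}$. Over all iterations we get at most $n^2$ permutations in time $\bigoh{n^3}$, and a radix sort combines any repeats within the same bound. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{A Splitting Algorithm for Sparse Routings}\label{sec:sparse}

If explicit permutations are wanted, cyclic shifts can be avoided as well. The next algorithm starts with one block and splits it, and its analysis needs only Lemma~\ref{lem:count}. Its output has size $\bigoh{n^2}$ rather than $\bigoh{n^3}$.

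\begin{thm}\label{thm:sparse}
An optimal routing for the \cmt{} that uses at most $n$ permutations can be found by a combinatorial algorithm in time $\bigoh{n^2k}$.
\end{thm}

\begin{proof}
We maintain a partition into blocks, the residual capacities $\rho_i$, and the amount $s$ of flow still to be sent. Initially there is one block, $\rho_i=r_i$, and $s=F^*$. Define the slacks
\[
\delta_j=\sum_{i>j}q_i(\rho_i-s\,a_i)\qquad(0\le j\le n).
\]
We keep two invariants, which hold initially by~\eqref{eq:opt} and the ordering of the $r_i$:
\begin{enumerate}
\item[(i)] every $\delta_j$ is nonnegative, and $\delta_j=0$ if $j$ is the largest element of a block;
\item[(ii)] within each block, $\rho_i$ is nonincreasing in $i$.
\end{enumerate}

In each step, let $\pi$ visit the blocks from left to right, going through each block in {\em decreasing} order. Send along $\pi$ the largest amount $\lambda\in[0,s]$ that keeps all slacks nonnegative. Within a block, larger indices come earlier in $\pi$ and so receive at least as much load. This preserves (ii).

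The step lowers $\delta_j$ by $\lambda\sum_{i>j}q_i(g(\pi,i)-a_i)$. By Lemma~\ref{lem:count}(a), this sum vanishes if $j=0$ or $j$ is the largest element of a block (for $j=n$ it is empty). This preserves (i). It also shows that if flow remains to be sent, then the slack $\delta_j$ that limited $\lambda$ has $j$ and $j+1$ in the same block. That slack is now zero, so we may split the block between $j$ and $j+1$ and continue.

At most $n-1$ splits are possible, so $s=0$ after at most $n$ steps. At that point the largest element $v$ of each block satisfies $q_v\rho_v=\delta_{v-1}-\delta_v\ge0$, by (i). By (ii), all residual capacities are nonnegative. We thus have a routing with throughput $F^*$, which is optimal. Each step finds the values $g(\pi,i)$ in time $\bigoh{nk}$, by running~\eqref{eq:dp} in the order $\pi$, and then finds $\lambda$ in time $\bigoh{n}$ from suffix sums.
\end{proof}

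\end{document}
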